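# Loss of Privacy in Distributed Constrained Optimization over Networked Systems via Smooth Multiplier Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a single signal reveals in the distributed algorithm of Hoang and Ahn, applied to economic dispatch with quadratic costs and capacity limits. Fix any connected graph, any costs and limits, and a small time-scale parameter. For almost every initial state, one agent's price estimate on an arbitrarily short time interval determines the number of agents, the graph and the gains. It also determines each agent's marginal cost function, limits and trajectory, up to a translation of that agent's variable. The problem data need not be generic: the agents may be identical, and the limits may never be reached. Without the smooth multiplier dynamics the conclusion fails, and the same algorithm can hide almost all of a network from one of its members.

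## I. Introduction

Privacy is a frequent motivation for distributed optimization. In the economic dispatch problem (EDP), generators must meet a total demand at least cost, and each would like to keep its cost and capacity to itself. Hoang and Ahn [1] proposed an algorithm for such problems. It combines the dynamic average consensus estimator of [2] with the smooth multiplier law $\dot\lambda=\lambda g(x)$ of [3], which avoids the projections used in [4]. They prove semi-global practical stability, and they argue informally that the algorithm is private because only estimates of averages are exchanged. However, the smooth law lets a constraint act on the dynamics even while it is inactive. We ask what this discloses.

Existing reconstruction results give the observer considerable access. In [5], where subgradients are treated as free inputs, a node that knows the weights can recover all subgradients only if it hears every other node. The attacker of [6] learns the weights, but it is adjacent to all agents and injects chosen data. Costs are recovered in [7], [8] from directly observed iterates. The attacks of [9] reach distant agents, but they assume that the graph and its weights are known.

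Results on system identification have other restrictions. For identical units with known dynamics, measurements at one node can give the Laplacian spectrum [10], which does not determine the graph. The recent work [11] treats nonlinear acyclic networks with every node excited. The zero-one law of [12] concerns one-shot identification of the coefficients of a known dictionary.

In this work, the observer passively records one scalar signal from one deterministic run. It does not know the graph, the gains, the initial state, or which agent it is listening to. Theorem IV.1 shows that, for almost every initial state, this signal determines the whole run up to an explicit family of shifts. The theorem holds for every graph and all costs and limits, including symmetric networks whose linear part is unobservable. Proposition V.1 shows that it fails if the multipliers are removed. To our knowledge, no result of this kind was known for a deterministic distributed optimization algorithm.

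The key observation is that the multiplier law makes each decision variable a logarithmic derivative, while the consensus estimator makes it an exact derivative after an integrating factor. Together these facts forbid algebraic singularities in complex time. The surrounding tools are classical. Identifiability through differential algebra appears in [13]. Weights are used to exclude invariant hypersurfaces of Painlevé equations in [14], and algebraic relations between solutions are studied in [15]. The use of Wronskians to detect algebraic trajectories follows [16].

Section II collects notation and standard facts, and Section III states the problem. Section IV proves the main result. Section V applies it to energy networks, and Section VI concludes.

## II. Preliminaries

Let $\mathbf 1$ be the all-ones vector and $e_i$ the $i$-th unit vector. Graphs are simple and undirected. The Laplacian $L$ of a connected graph satisfies $\ker L=\operatorname{span}\mathbf 1$ and $\ker L\cap\operatorname{ran}L=\{0\}$.

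An *exponential polynomial* is a finite linear combination of functions $t^ke^{ct}$ with $c\in\mathbb C$. We write $\mathbb F$ for the field generated over $\mathbb C$ by the functions $e^{ct}$ with $c\in\mathbb R$, and $\mathbb F\langle y\rangle=\mathbb F(y,\dot y,\ddot y,\dots)$. Primes label a second system and never denote derivatives.

We use the following standard facts from differential algebra and complex analysis; see, e.g., [17], [18].

- **(P1)** Elements of a differential field are linearly dependent over its constants if and only if their Wronskian is zero.
- **(P2)** If $\varphi$ is entire and $e^\varphi$ is a quotient of exponential polynomials, then $\varphi$ is affine. This follows from Hadamard's theorem, since such a quotient has order at most one.
- **(P3)** Suppose the branches of an algebraic function are holomorphic on a polydisc with coordinates $(\tau,v)$, except possibly on $\{\tau=0\}$. Then each branch is a convergent Puiseux series $\sum_{k\ge k_0}c_k(v)\tau^{k/N}$.
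- **(P4)** Let $\Gamma=\mathbb C^a\times(\mathbb C\setminus\{0\})^b$, and let $Z\subset\Gamma$ be algebraic of codimension at least two. Removing $Z$ does not change the fundamental group $\mathbb Z^b$, and holomorphic functions on $\Gamma\setminus Z$ extend to $\Gamma$. A holomorphic algebraic function on $\Gamma$ is a polynomial in the first $a$ coordinates and a Laurent polynomial in the others.

**Lemma II.1.** *Let $F\supset\mathbb C$ be a differential field of meromorphic functions on an interval. Let $g_1,\dots,g_r$ be nonzero meromorphic functions with $\dot g_k/g_k\in F$. If they are linearly dependent over $F$, then $g_k/g_l\in F$ for some $k\neq l$.*

*Proof:* Divide a shortest relation by one of its terms, obtaining $1+\sum_{k\ne l}f_kg_k/g_l=0$. Its derivative is a shorter relation, so every term of the derivative vanishes. Hence each $f_kg_k/g_l$ is constant, and at least one is nonzero. ∎

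## III. Problem Formulation

We consider the EDP

$$
\min\ \sum_{i=1}^n\Big(\frac{q_i}{2}x_i^2+b_ix_i\Big)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0,\qquad x_i^m\le x_i\le x_i^M. \tag{1}
$$

Let $\epsilon$ be the time-scale parameter of [1]. Denote the positive effective gains of agent $i$ by $\beta_i=\epsilon k_i^x$, $\kappa_i=\epsilon k_i^\mu$ and $\eta_i=\epsilon k_i^\lambda$, where the agent uses the same gain for its two limits. With $K=\operatorname{diag}(\kappa_i)$, the algorithm (4)–(6) of [1] reads

$$
\begin{aligned}
\dot\xi^h&=-(I+L)\xi^h-L\zeta^h+x-d, &\dot\zeta^h&=L\xi^h,\\
\dot\mu&=K(\xi^h-L\mu),\\
\dot\xi^\mu&=-(I+L)\xi^\mu-L\zeta^\mu+\mu, &\dot\zeta^\mu&=L\xi^\mu,
\end{aligned}\tag{2}
$$

$$
\dot x_i=-\beta_i(q_ix_i+b_i+\xi_i^\mu+u_i),\qquad u_i=\lambda_i^+-\lambda_i^-, \tag{3}
$$

$$
\dot\lambda_i^+=\eta_i\lambda_i^+(x_i-x_i^M),\qquad \dot\lambda_i^-=\eta_i\lambda_i^-(x_i^m-x_i). \tag{4}
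$$

The averages of $\zeta^h$ and $\zeta^\mu$ are constant and affect nothing, so we take both vectors in $\mathbf 1^\perp$. With $w=(\xi^h,\zeta^h,\mu,\xi^\mu,\zeta^\mu)\in\mathbb R^{5n-2}$, we write (2) as

$$
\dot w=Aw+B(x-d),\qquad \xi^\mu=Cw,\qquad H(s)=C(sI-A)^{-1}B .
$$

**Assumption III.1.** The graph is connected, $n\geq2$, and $q_i>0$ and $x_i^m<x_i^M$ for all $i$.

**Assumption III.2.** $\beta_iq_i\le1$ for all $i$.

Assumption III.2 holds once $\epsilon$ is small, which is the regime of [1]. We do not assume that the algorithm converges.

An *instance* consists of a graph, the data in (1) and the gains, subject to Assumption III.1. A *run* is a solution of (2)–(4) with $\lambda_i^\pm(0)>0$, together with a distinguished agent $o$. Its *signal* is that agent's price estimate,

$$y(t)=\xi_o^\mu(t).$$

The multipliers stay positive, and the function $W=|w|^2+\sum_i\big(x_i^2/(2\beta_i)+(\lambda_i^++\lambda_i^-)/\eta_i\big)$ satisfies $\dot W\le\mathrm{const}\cdot(1+W)$. Runs therefore exist and are analytic on $[0,\infty)$.

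**Definition III.1.** Two runs are *equivalent* if, after relabeling the agents, they have the same graph, distinguished agent, effective gains and $q_i$, and there are $\rho\in\mathbb R^n$ and $\nu\in\mathbf 1^\perp$ such that

$$
\begin{gathered}
x'(t)=x(t)+\rho,\qquad x'^m=x^m+\rho,\qquad x'^M=x^M+\rho,\qquad b_i'=b_i-q_i\rho_i,\\
\zeta'^h(t)=\zeta^h(t)+\nu,\qquad d'=d+\rho-L\nu,
\end{gathered}
$$

while all other variables coincide.

These substitutions leave (2)–(4) unchanged, and equivalent runs have the same signal. The question is whether anything else stays hidden.

By (4), the product $\pi_i=\lambda_i^+\lambda_i^-$ equals $\pi_i(0)e^{-\gamma_it}$, where $\gamma_i=\eta_i(x_i^M-x_i^m)$. We write $\lambda_i=\lambda_i^+$, so that $\lambda_i^-=\pi_i/\lambda_i$. The $7n-2$ functions $x,w,\lambda$ then generate a differential field over $\mathbb F$ that contains $y$.

**Definition III.2.** Let $\operatorname{ord}y\le 7n-2$ be the transcendence degree of $\mathbb F\langle y\rangle$ over $\mathbb F$. The run is *full* if $\operatorname{ord}y=7n-2$.

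Thus a run is full exactly when the components of $x,w,\lambda$ are algebraically independent over $\mathbb F$ and algebraic over $\mathbb F\langle y\rangle$.

## IV. Main Results

### A. Structure of the Dynamics

**Lemma IV.1.** *The system (2) has the following properties.*

1. *$Aw+Bv=0$ if and only if $\xi^h=\zeta^\mu=0$, $\mu=\xi^\mu\in\operatorname{span}\mathbf 1$ and $L\zeta^h=v$.*
2. *$(A,B)$ is controllable and $(A,C)$ is observable.*
3. *$CB=CAB=0$, $CA^2B=K$ and $CA^3B=-(I+L)K-K(I+L)-KLK$.*
4. *$sH(s)\to\mathbf 1\mathbf 1^\top/\operatorname{tr}K^{-1}$ as $s\to0$.*

*Proof:* In 1), the equations place first $\xi^h$ and then $\mu-\xi^\mu$ in $\ker L\cap\operatorname{ran}L$. The remaining statements follow by substitution.

For 2), let $Aw=sw$ and $Cw=0$. If $s=0$, then $w=0$ by 1). If $s\neq0$, then $\zeta^\mu,\mu,\xi^h,\zeta^h$ vanish in turn. Next let $a=(a_1,\dots,a_5)$ satisfy $a^\top A=sa^\top$ and $a^\top B=0$, with $a_2,a_5\perp\mathbf 1$. Then $a_1=0$ and

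$$
sa_2=0,\quad Ka_3=-La_2,\quad a_4=sa_3+LKa_3,\quad La_5=((s+1)I+L)a_4,\quad sa_5=-La_4 .
$$

If $s\ne0$, then $a_2,\dots,a_5$ vanish in turn. If $s=0$, then first $a_4$ and then $Ka_3$ lie in $\ker L\cap\operatorname{ran}L$, so again $a=0$. The Hautus test gives 2).

Part 3) is a direct computation. For 4), we have $H=G(sK^{-1}+L)^{-1}G$, where $G=s(s^2I+s(I+L)+L^2)^{-1}$. As $s\to 0$, $G\to\mathbf 1\mathbf 1^\top/n$ and $s(sK^{-1}+L)^{-1}\to\mathbf 1\mathbf 1^\top/\operatorname{tr}K^{-1}$. ∎

**Lemma IV.2.** *Let a complex solution of (2)–(4) be given by convergent Puiseux series at $t=0$, with no multiplier identically zero. Then it is holomorphic at $0$, and no multiplier vanishes there.*

*Proof:* Let $r_i$ be the order of $\lambda_i^+$. By (4), $x_i=r_i/(\eta_it)$ plus terms of order greater than $-1$, and $\lambda_i^-$ has order $-r_i$. Now

$$\frac{d}{dt}\big(e^{-At}w\big)=e^{-At}B(x-d),$$

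and the derivative of a Puiseux series has no term in $t^{-1}$. Since $B$ is injective, every $r_i$ is zero. Hence $x$ has order greater than $-1$, so $w$ is bounded. By (3), $x$ is bounded as well. The solution therefore has a limit at $0$, and by uniqueness it is the holomorphic solution through that limit. ∎

We now treat $x,w,\lambda$ as indeterminates. Fix the numbers $\pi_i(0)>0$ and a finitely generated subgroup $\Lambda\subset\mathbb R$ containing all $\gamma_i$. The ring

$$S_\Lambda=\mathbb C\big[x,\ w,\ \lambda^{\pm1},\ e^{ct}\ (c\in\Lambda)\big]$$

is a unique factorization domain. Its units are the nonzero multiples of $e^{ct}\lambda^a$ with $a\in\mathbb Z^n$. Differentiation along the dynamics is the derivation

$$
D=\partial_t+(Aw+B(x-d))\cdot\partial_w+\sum_i\Big[\eta_i(x_i-x_i^M)\lambda_i\partial_{\lambda_i}-\beta_i\Big(q_ix_i+b_i+\xi_i^\mu+\lambda_i-\frac{\pi_i}{\lambda_i}\Big)\partial_{x_i}\Big].
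$$

It also acts on the larger ring $S$ in which the coefficients are arbitrary entire functions of $t$.

Fix an agent $i$ and put $p=\xi_i^h$. Let $\mathcal B\subset S$ consist of the elements not involving $x_i,\lambda_i,p$. Define the *$i$-weight* by giving $x_i$ weight $1$, $\lambda_i$ weight $2$, and $t$ and all other variables weight $0$. Let $[g]_r$ be the part of $g$ of weight $r$. The weight of $g$ is the largest $r$ with $[g]_r\neq0$, and the corresponding part is its *top part*.

The derivation $D$ raises weight by at most one. Its part of weight one is

$$X=x_i\partial_p+\eta_ix_i\lambda_i\partial_{\lambda_i}-\beta_i\lambda_i\partial_{x_i}.$$

This vector field annihilates $\mathcal B$ and $E=x_i^2/(2\beta_i)+\lambda_i/\eta_i$. It has the orbit

$$
x_i=-\frac2{\eta_i}\tanh\tau,\qquad\lambda_i=\frac{2}{\beta_i\eta_i}\operatorname{sech}^2\tau,\qquad p=\frac1{\eta_i}\log\operatorname{sech}^2\tau. \tag{5}
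$$

**Lemma IV.3.**

1. *Let $g\in S$ be nonzero and homogeneous, with $Xg=\psi x_ig$ and $\psi\in\mathcal B$. Then $\psi\in\eta_i\mathbb Z$. If $\psi=0$, then $g=E^mf$ with $m\geq0$ and $f\in\mathcal B$.*
2. *If $Xg=E^mf$ with $g\in S$, $m\ge0$ and $f\in\mathcal B[p]$, then $f=0$.*
3. *Let $g$ have weight $\varpi>0$ and top part $f_1\lambda_i^{\varpi/2}+f_2x_i$, with $f_1,f_2\in\mathcal B$. Then $D^rg$ has weight exactly $\varpi+r$ for every $r\geq 0$. This remains true if rational powers of the multipliers are allowed.*

*Proof:* 1) Let $\lambda_i^ax_i^rf$, with $f\in\mathcal B[p]$, be the term of $g$ of lowest degree in $\lambda_i$. Comparing the coefficients of $\lambda_i^a$ gives $\partial_pf=(\psi-\eta_ia)f$. Hence $\psi=\eta_ia$ and $f\in\mathcal B$.

In particular, every nonzero homogeneous element of $\ker X$ has lowest $\lambda_i$-degree $0$. If $\psi=0$, then $g^2-f^2(2\beta_iE)^r$ is a homogeneous element of $\ker X$ with no term of degree $0$, so it vanishes. Comparing the highest $\lambda_i$-degrees shows that $r$ is even, and the claim follows.

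2) Suppose $f\neq0$. Since $\partial_p$ commutes with $X$, we may differentiate until $f\in\mathcal B\setminus\{0\}$. Fix values of the variables of $\mathcal B$ at which $f\ne0$. Along (5), $g$ is then a nonconstant affine function of $\tau$.

With $v=\tanh\tau$, this expresses $\log\frac{1+v}{1-v}$ as a polynomial in $\log(1-v^2)$ with coefficients rational in $v$. Continuation along a figure-eight loop around $\pm1$ changes the first logarithm and fixes the second, a contradiction.

3) Fix values of the other variables at which $(f_1,f_2)\neq0$. Along (5), the top part is bounded and nonconstant for real $\tau$. It is therefore not a polynomial in $\tau$, so no power of $X$ annihilates it. ∎

The next lemma says that there is no invariant algebraic hypersurface. It is the only place where Assumption III.2 is used directly.

**Lemma IV.4.** *Let Assumption III.2 hold. If $g\in S_\Lambda\setminus\{0\}$ divides $Dg$, then $g$ is a unit. Consequently, if a nonzero $g\in\operatorname{Frac}S_\Lambda$ satisfies $Dg=cg$ with $c\in\mathbb C$, then $c\in\Lambda$ and $g$ is a multiple of $e^{ct}$.*

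*Proof:* **Step 1: reduction to a first integral.** Let $Dg=\psi g$. Give every $x_i$ weight $1$, every coordinate of $w$ weight $2$, and every $\lambda_i$ weight $\pm2$, with any choice of signs. Then $D$ raises weight by at most one, so $\psi$ has weight at most one for every choice. Hence

$$\psi=\psi_0(t)+\sum_i\psi_i(t)x_i .$$

Apply Lemma IV.3(1) to the top part of $g$ in the $i$-weight. It gives $\psi_i=\eta_ia_i$ with $a_i\in\mathbb Z$. For a suitable entire function $\varphi(t)$, the element $\tilde g=e^{\varphi}\lambda^{-a}g\in S$ therefore satisfies $D\tilde g=0$.

**Step 2: expansion in one agent's energy.** Fix $i$. We show in this step and the next that $\tilde g\in\mathcal B$. Put $\alpha=\beta_iq_i$, $x^\circ=x_i^M-2\alpha/\eta_i$, and

$$
U=e^{2\alpha t}\Big(\frac{(x_i-x^\circ)^2}{2\beta_i}+\frac{\lambda_i}{\eta_i}\Big),\qquad\phi=e^{2\alpha t}(\xi_i^\mu+b_i+q_ix^\circ)\in\mathcal B .
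$$

The top part of $U$ is $U_2=e^{2\alpha t}E$. Direct differentiation gives

$$
DU=-(x_i-x^\circ)\phi+e^{2\alpha t}(x_i-x^\circ)\pi_i/\lambda_i, \tag{6}
$$

where the last term has weight $-1$.

By Lemma IV.3(1), $\tilde g=U^mh_0+g_1$, where $h_0\in\mathcal B\setminus\{0\}$ and $g_1$ has weight at most $2m-1$. Note that $Dh_0\in\mathcal B[p]$. The part of weight $2m$ in $D\tilde g=0$ is

$$U_2^mDh_0+X[g_1]_{2m-1}=0 .$$

Parts 2) and 1) of Lemma IV.3 give $Dh_0=0$ and $[g_1]_{2m-1}=0$. If $m=0$, then $Dg_1=0$ and $g_1$ has only terms of negative weight. Part 1) then forces $g_1=0$, so $\tilde g\in\mathcal B$.

Suppose instead that $m\ge1$. By (6), the part of weight $2m-1$ is

$$X[g_1]_{2m-2}=mh_0\phi\,x_iU_2^{m-1}.$$

Since $Xp=x_i$, part 1) yields

$$\tilde g=U^mh_0+U^{m-1}h_1+g_2,\qquad h_1\in mh_0\phi\,p+\mathcal B,$$

where $g_2$ has weight at most $2m-3$. The terms containing $x_i$ cancel in $f=Dh_1-mh_0(x_i-x^\circ)\phi$, so $f\in\mathcal B[p]$. The part of weight $2m-2$ in $D\tilde g=0$ is

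$$U_2^{m-1}f+X[g_2]_{2m-3}=0,$$

and part 2) gives $f=0$. Thus $V=h_1/(mh_0)$ does not involve $x_i$ or $\lambda_i$, and

$$DV=(x_i-x^\circ)\phi. \tag{7}$$

**Step 3: (7) is impossible.** Let $\partial_k=(A^{k-1}Be_i)\cdot\partial_w$ and $\sigma_k=(CA^{k-1}B)_{ii}$. On functions not involving $x_i,\lambda_i$, we have $D=D_0+x_i\partial_1$, where $D_0$ does not involve these two variables. So (7) says that $\partial_1V=\phi$ and $D_0V=-x^\circ\phi$.

For $k\le3$, the matrix $CA^{k-1}B$ is diagonal, which gives $[\partial_k,D_0]=\partial_{k+1}$. Write $V_{kl}=\partial_k\partial_lV$. Since $\phi$ is affine in $w$,

$$
V_{1l}=e^{2\alpha t}\sigma_l\quad(l\ge1),\qquad D_0V_{kl}+V_{k+1,l}+V_{k,l+1}=0\quad(k,l\le3).
$$

As $\sigma_2=0$, the case $(k,l)=(1,2)$ gives $V_{22}=-e^{2\alpha t}\sigma_3$. The case $(2,2)$ gives $V_{23}=\alpha e^{2\alpha t}\sigma_3$. The case $(1,3)$ then gives $3\alpha\sigma_3+\sigma_4=0$. By Lemma IV.1(3), this means

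$$3\beta_iq_i=2+(2+\kappa_i)L_{ii}. \tag{8}$$

The right side exceeds $4$, contrary to Assumption III.2. Hence $m=0$.

**Step 4: conclusion.** Since $i$ was arbitrary, $\tilde g$ depends only on $t$ and $w$. Differentiating $D\tilde g=0$ in $x_i$ gives $Be_i\cdot\partial_w\tilde g=0$. If $v\cdot\partial_w\tilde g=0$ for a constant vector $v$, differentiating along $v$ gives $Av\cdot\partial_w\tilde g=0$. By controllability, $\tilde g$ does not depend on $w$.

Therefore $g=\lambda^ah(t)$, where $h$ is a sum of exponentials that divides $\dot h$. Comparing the largest and the smallest exponents shows that $\dot h/h$ is constant. Thus $g$ is a unit.

For the last statement, write $g$ as a quotient of coprime elements. Each of them divides its own derivative, so $g$ is a multiple of some $e^{c_0t}\lambda^a$. The equation $Dg=cg$ forces $a=0$ and $c=c_0$. ∎

### B. Privacy Analysis

The next two lemmas show that almost every run is full.

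**Lemma IV.5.** *Let Assumption III.2 hold. For almost every initial state, the components of $x(t),w(t),\lambda(t)$ are algebraically independent over $\mathbb F$.*

*Proof:* Fix the $\pi_i(0)$, and let $\Lambda$ be generated by the $\gamma_i$. By Lemma IV.4, the constants of $F=\operatorname{Frac}S_\Lambda$ are $\mathbb C$. By (P1), any finite set of distinct monomials of $S_\Lambda$ has a nonzero Wronskian $\Omega(t,x,w,\lambda)$.

Choose $t_1\geq0$ with $\Omega(t_1,\cdot)\not\equiv0$. The flow up to time $t_1$ is a diffeomorphism onto its image, so $\Omega$ vanishes along the run only for a null set of initial states. There are countably many finite sets of monomials. Using Fubini's theorem in the $\pi_i(0)$, we conclude that evaluation along almost every run is injective on $S_\Lambda$. We identify $F$ with its image.

Suppose such a run satisfied a polynomial relation over $\mathbb F$. Grouping the exponents by cosets of $\Lambda$ would give a linear relation over $F$ between exponentials $e^{c_kt}$ from distinct cosets. By Lemma II.1, some $e^{ct}$ with $c\notin\Lambda$ would lie in $F$, contrary to Lemma IV.4. ∎

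**Lemma IV.6.** *For every initial state outside a proper algebraic subset, all components of the run are algebraic over $\mathbb C\langle y\rangle$.*

*Proof:* Each derivative of $y$ is a polynomial in the state $(x,w,\lambda^+,\lambda^-)$. By the Jacobian criterion, it suffices to find one state at which the gradients of these polynomials have full rank.

View (2)–(3) as a linear system with input $u$ and characteristic polynomial $\chi$. Then

$$
\chi(D)y=Y+\text{const},\qquad Y=\sum_iN_i(D)u_i, \tag{9}
$$

for some polynomials $N_i$. By Lemma IV.1(1), a constant input gives a unique equilibrium, at which

$$\partial y/\partial u_i=-q_i^{-1}\Big/\sum_kq_k^{-1}\neq0 .$$

Hence every $N_i$ is nonzero.

Now replace $u_i$ by $\delta u_i$ in (3), keeping the formula for $Y$. For $\delta\ne0$ this only rescales the multipliers, and (9) holds with $\delta Y$ in place of $Y$. The derivatives of $Y$ are polynomials in the state and $\delta$. It therefore suffices to show that their gradients have full rank at one state when $\delta=0$.

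For $\delta=0$, the pair $(x,w)$ solves a linear system with constant coefficients. The $2n$ multipliers have the form $e^{\varphi_j}$, where the $\varphi_j$ are exponential polynomials. Choose $\xi^\mu(0)$ so that the $2n$ numbers $\ddot\varphi_j(0)=\pm\eta_i\dot x_i(0)$ are distinct and nonzero. By (P2) and Lemma II.1, the functions $1,e^{\varphi_1},\dots,e^{\varphi_{2n}}$ are linearly independent over the exponential polynomials.

Take a variation of the initial state that is annihilated by all the gradients. It changes each $\varphi_j$ by an exponential polynomial $\vartheta_j$. By analyticity, the variation of $Y$ vanishes identically:

$$\sum_j\pm N_{i(j)}\Big(\frac d{dt}\Big)\big(\vartheta_je^{\varphi_j}\big)=0,$$

where $i(j)$ is the agent that owns multiplier $j$. The $j$-th term is $e^{\varphi_j}$ times an exponential polynomial, so each term vanishes. Then $\vartheta_je^{\varphi_j}$ is itself an exponential polynomial, which forces $\vartheta_j=0$.

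By (4) and (3), the variations of $x$ and $\xi^\mu$ vanish identically. By observability, so does that of $w$. Hence the variation is zero. ∎

**Lemma IV.7.** *Consider a full run of an instance satisfying Assumption III.2. Let $z'=(x',w',\lambda'^+,\lambda'^-)$ be a run of any instance whose components are algebraic over $\mathbb F(x,w,\lambda)$. Then, for some $\Lambda$ and $N\geq1$, these components can be identified with elements of*

$$\mathbb C\big[x,\ w,\ \lambda^{\pm1/N},\ e^{ct/N}\ (c\in\Lambda)\big]$$

*by an embedding of differential fields that fixes $S_\Lambda$. The multipliers $\lambda_k'^\pm$ are units of this ring.*

*Proof:* Choose $\Lambda$ so that $z'$ is algebraic over $\operatorname{Frac}S_\Lambda$. Since the first run is full, evaluation along it is injective on $S_\Lambda$. This ring is the coordinate ring of

$$\Gamma=\mathbb C^{6n-2}\times(\mathbb C\setminus\{0\})^{n+\operatorname{rank}\Lambda},$$

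so $z'$ defines a finitely valued algebraic map on $\Gamma$. A derivation extends uniquely to an algebraic extension. Every branch of $z'$ therefore sends trajectories of $D$ to solutions of the second system.

Let $\Delta\subset\Gamma$ be a hypersurface outside which all branches are holomorphic and have nonzero multipliers. Each component of $\Delta$ is the zero set of a prime element $g$, and $g\nmid Dg$ by Lemma IV.4. Hence $\Delta$ is smooth and transversal to $D$ outside an algebraic set $Z$ of codimension at least two in $\Gamma$.

Near a point of $\Delta\setminus Z$, take coordinates $(\tau,v)$ with $D=\partial_\tau$ and $\Delta=\{\tau=0\}$. By (P3), each branch is a Puiseux series in $\tau$. Lemma IV.2 applies for each fixed $v$. So the branch extends holomorphically across $\tau=0$, with nonzero multipliers.

The branches thus continue along every path in $\Gamma\setminus Z$, with finite monodromy. By (P4), they become single-valued after we take $N$-th roots of the torus coordinates, for some $N$. Choose one branch. By (P4) again, its components and the reciprocals of its multipliers lie in the stated ring. ∎

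**Theorem IV.1.** *Consider any instance with $n$ agents that satisfies Assumption III.2, and any agent $o$.*

1. *For almost every initial state with positive multipliers, the run is full.*
2. *Suppose the run is full. Let any run of any instance with $n'$ agents have the same signal on some open interval. Then $n'\ge n$, and if $n'=n$, the two runs are equivalent.*

*In particular, two full runs satisfying Assumption III.2 have the same signal if and only if they are equivalent.*

*Proof:* Part 1) follows from Lemmas IV.5 and IV.6.

In part 2), the signals agree everywhere by analyticity. Hence $7n-2=\operatorname{ord}y\le7n'-2$, so $n'\geq n$. Let $n'=n$. Then the second run is also full, so its components are algebraic over $\mathbb F\langle y\rangle$. Lemma IV.7 applies, and we compute in its ring.

**Step 1: matching the agents.** Each $\lambda_k'^+$ is a multiple of $e^{c_kt}\lambda^{a_k}$ with $a_k\in\mathbb Q^n$, and $\lambda_k'^-$ has $\lambda$-exponent $-a_k$. Logarithmic differentiation and (4) give

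$$x'=Mx+\text{const},\qquad M_{ki}=a_{ki}\eta_i/\eta_k' .$$

The matrix $M$ is invertible, because the $x_k'$ are algebraically independent. Using (3) for both runs, we obtain

$$
\xi_k'^\mu=\frac1{\beta_k'}\sum_iM_{ki}\beta_i(q_ix_i+b_i+\xi_i^\mu+u_i)-q_k'x_k'-b_k'-u_k'. \tag{10}
$$

Suppose this element has $i$-weight $\varpi>0$. Its top part has the form required in Lemma IV.3(3). Let $\chi_{A'}$ be the characteristic polynomial of $A'$, of degree $r$. Then $\chi_{A'}(D)\xi_k'^\mu$ has weight $\varpi+r$. By (2), however, it is an affine combination of derivatives of $x'$ of order less than $r$, so its weight is at most $r$. This is a contradiction.

Changing the signs of $x$ and $w$ interchanges upper and lower limits. The same argument therefore applies when $\lambda_i$ is given weight $-2$. It follows that every term of (10) containing some $x_i$ or $\lambda_i$ cancels. In particular,

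$$u_k'=\sum_iM_{ki}\frac{\beta_i}{\beta_k'}u_i .$$

The left side has exactly two monomials, so each row of $M$ has exactly one nonzero entry. After relabeling, $M=\operatorname{diag}(m_i)$. With $\theta_i=m_i\beta_i/\beta_i'$, the cancellation in (10) gives

$$
u_i'=\theta_iu_i,\qquad m_iq_i'=\theta_iq_i,\qquad\xi_i'^\mu=\theta_i\xi_i^\mu+\text{const}. \tag{11}
$$

**Step 2: matching the graph.** Let $\Theta=\operatorname{diag}(\theta_i)$. By (2) and (11), the polynomial matrix

$$Q(s)=s\,\chi_A(s)\chi_{A'}(s)\big(H'(s)M-\Theta H(s)\big)$$

satisfies $Q(D)x=0$. Suppose a row of $Q$ is nonzero, and let its $i$-th entry have the largest degree $r$. By Lemma IV.3(3), $D^rx_i$ has $i$-weight $r+1$. All other terms from that row have weight at most $r$, a contradiction. Hence $H'M=\Theta H$.

By Lemma IV.1(4), the residues at $s=0$ force $M=mI$ and $\Theta=\theta I$. Thus $mH'=\theta H$. By Lemma IV.1(3), the coefficient of $s^{-4}$ in $H_{ik}$, for $i\ne k$, is

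$$-L_{ik}(\kappa_i+\kappa_k+\kappa_i\kappa_k).$$

It is nonzero exactly on the edges, so $L'=L$. The ratio of the coefficients of $s^{-4}$ and $s^{-3}$ in $H_{ii}$ is $-2-(2+\kappa_i)L_{ii}$, so $K'=K$. Therefore $m=\theta$, which gives $\beta_i'=\beta_i$ and $q_i'=q_i$.

**Step 3: matching the remaining data.** Equality of the signals reads $\xi_o^\mu=\theta\xi_{o'}^\mu+\text{const}$. By algebraic independence, $o'=o$ and $\theta=1$. Thus $x'=x+\rho$ for a constant vector $\rho$, and $u'=u$. Since $a_{ii}=\eta_i'/\eta_i>0$, matching monomials gives $\lambda'^\pm=\lambda^\pm$ and $\eta_i'=\eta_i$. By (4), the limits are shifted by $\rho$.

The difference $\tilde w=w'-w$ solves $\dot{\tilde w}=A\tilde w+B(\rho-d'+d)$, and its output is constant by (11). Observability, applied to $\dot{\tilde w}$, shows that $\tilde w$ is constant. Its output vanishes at $o$. By Lemma IV.1(1), only its $\zeta^h$-component $\nu$ can be nonzero, and $L\nu=\rho-d'+d$. Finally, (3) gives $b_i'=b_i-q_i\rho_i$. This is Definition III.1. ∎

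In other words, the signal reveals the number of agents as $(\operatorname{ord}y+2)/7$, and it has only one explanation of that size up to equivalence. What stays hidden is the origin of each agent's variable and the division of the demand among the agents.

**Remark IV.1.** Neither the null set in part 1) nor the size condition in part 2) can be removed. Take two copies of a run, and join some of the agents to their copies. The new edges contribute nothing to (2), so all these networks of size $2n$ produce the original signal. Assumption III.2 can be weakened: the proof needs only that (8) fails for every $i$.

## V. Application to Energy Networks

### A. The Eight-Generator Network

The second simulation of [1] is an instance of (1) with $q=(2,6,2,2,2,4,2,2)$. Assumption III.2 holds whenever $\epsilon k_i^x\le1/6$ for all $i$. For almost every initial state, the price estimate of generator 1 then determines the whole graph.

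It also shows, for example, that generator 8, which is four hops away, has an operating range of width $0.6$ over which its marginal cost rises from $-4.8$ to $-3.6$. If each generator's lower limit is known, then $\rho=0$. In that case all $b_i$, all upper limits, all trajectories $x_i(t)$ and the total demand are determined.

### B. Networks without Smooth Multipliers

**Proposition V.1.** *Delete the multipliers from (3), and let all agents share the same $q_i$, $\beta_i$ and $\kappa_i$. Suppose agent 2 is adjacent to every other agent and is the only neighbor of agent 1. Then, for every initial state, the variables of agents 1 and 2 do not depend on the edges among agents $3,\dots,n$. They depend on the $b_i$, $d_i$ and initial values of those agents only through their sums.*

*Proof:* We have $e_1^\top L=e_1^\top-e_2^\top$, $e_2^\top L=ne_2^\top-\mathbf 1^\top$ and $\mathbf 1^\top L=0$. Multiplying each vector equation in (2)–(3) by $e_1^\top$, $e_2^\top$ and $\mathbf 1^\top$ therefore gives a closed system that does not contain those edges. ∎

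So agent 1, using every message it receives, cannot distinguish among $2^{\binom{n-2}{2}}$ labeled graphs. The same holds if the limits are enforced by projection and the run never touches them. With the law (4), however wide the limits are, Theorem IV.1 shows that its own price estimate almost always determines the graph up to relabeling.

### C. Noisy Measurements

**Corollary V.1.** *Draw an instance satisfying Assumption III.2, and an agent $o$, from any probability distribution. Then draw the initial state from any conditional density. An observer records the pairs $(t_k,\,y(t_k)+v_k)$. Here the $t_k$ are uniform on a fixed bounded interval, the $v_k$ are identically distributed with mean zero, and all are independent of each other and of the run.*

*Let $\Phi$ be a bounded Borel function of the run that is constant on equivalence classes. Then the conditional expectation of $\Phi$ given the first $k$ records converges to $\Phi$ almost surely.*

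*Proof:* By the strong law of large numbers, the records determine all moments of $y$ on the interval, and hence $y$. The countably many Wronskian and rank conditions in Lemmas IV.5 and IV.6 define a Borel set of full runs with probability one.

On this set, Theorem IV.1 shows that for each real $r$ the signals of the runs with $\Phi<r$ and of those with $\Phi\ge r$ form disjoint analytic sets. Disjoint analytic sets are separated by a Borel set [19, Theorem 14.7]. So $\Phi$ is almost surely a measurable function of the records, and Lévy's martingale convergence theorem gives the claim. ∎

## VI. Conclusion and Future Work

For economic dispatch with quadratic costs and capacity limits, one signal of the Hoang–Ahn algorithm almost always determines the network and its private data, up to the shifts in Definition III.1. Identical agents and symmetric graphs give no protection, although they can do so when the smooth multipliers are absent.

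The result concerns identifiability. We give no efficient reconstruction method and no rate in Corollary V.1, and the information carried by very small multipliers may be numerically hard to extract. Quantifying this remains open, as do the cases of nonquadratic costs and several equality constraints.
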